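\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\A}{\mat{A}}
\newcommand{\E}{\mat{E}}
\newcommand{\F}{\mat{F}}
\newcommand{\G}{\mat{G}}
\newcommand{\Hm}{\mat{H}}
\newcommand{\I}{\mat{I}}
\newcommand{\M}{\mat{M}}
\newcommand{\Pm}{\mat{P}}
\newcommand{\T}{\mat{T}}
\newcommand{\U}{\mat{U}}
\newcommand{\V}{\mat{V}}
\newcommand{\W}{\mat{W}}
\newcommand{\X}{\mat{X}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
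\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Bl}{Bl}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{Equivalence to the Smith Form is Undecidable for $2\times2$ Matrix Polynomials with Five Parameters in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One standard way to show that a matrix polynomial $\M(z)$ has the finite eigenstructure of a scalar polynomial $p(z)$ is to exhibit unimodular \emph{cofactors} with $\E(z)\M(z)\F(z)=\diag(p(z),1,\ldots,1)$. When the coefficients contain parameters, normal form algorithms give cofactors with denominators, and one would like to know whether the denominators can be avoided. We show that, over every field of characteristic zero, no algorithm decides this. The problem is already undecidable for $2\times2$ matrices with rational coefficients, five parameters, and a fixed determinant $p(z)$ that is a product of distinct linear factors. It remains undecidable when we are given two pairs of rational cofactors that between them cover all parameter values. Thus there is no decidable criterion for a $2\times2$ polynomial matrix in six variables to be equivalent to its Smith form. With six parameters the same holds for monic $3\times3$ pencils, so similarity of $3\times3$ polynomial matrices in six variables is undecidable as well. The proof uses Lagrange interpolation at colliding nodes and classical results on $K_2$. It constructs matrices that have polynomial cofactors exactly when a prescribed linear differential equation has a polynomial solution.
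\end{abstract}

\noindent{\small\textbf{\textit{Mathematics Subject Classification---}} 15A21, 15A22, 15A54, 03D35, 19C20}

\section{Introduction}

Let $\FF$ be a field, and let $\M(z)$ be a square matrix polynomial whose coefficients depend polynomially on some parameters. The parameters might be the symbolic coefficients of a scalar polynomial, or a set of interpolation nodes. To identify the finite eigenstructure of $\M(z)$ for all parameter values at once, one looks for an identity such as
\begin{equation}\label{eq:goal}
\E(z)\M(z)\F(z)=\diag(p(z),1,\ldots,1)
\end{equation}
in which the unimodular cofactors $\E(z)$ and $\F(z)$ are polynomial in the parameters too. Such cofactors are called \emph{universal}.

Corless, Rafiee Sevyeri and Saunders~\cite{CRS} look for cofactors of linearizations by computing Hermite forms of small scalar examples with symbolic coefficients. For bases with a three-term recurrence this leads them to universal cofactors. For the Bernstein and Lagrange pencils studied in~\cite{ACL} it leads to formulas with denominators, and separate arguments are needed to cover the exceptional values. They also show that over $\FF[z]$ local equivalences can be assembled into a global one, and they suggest trying this on other equivalence problems. Their work raises a natural question. Is there a better algorithm, which returns universal cofactors when they exist and otherwise reports that there are none?

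Multidimensional systems theory knows this question as the problem of equivalence to the Smith form. A necessary condition is that, for each order, the minors of that order divided by their greatest common divisor have no common zero. Frost and Storey proposed in 1978 that this condition is sufficient in two variables, and later found a counterexample~\cite{FS}. The condition has since been proved sufficient for many special determinants; see~\cite{LBX,LWXZ} and the recent papers~\cite{CGL,LRWX,Fiber,Structured}. We know of no earlier undecidability result for this problem.

In this paper we show that in characteristic zero there is no such algorithm, and hence no decidable criterion. This holds for $2\times2$ matrices with five parameters, and for $3\times3$ pencils with six. Size two is the smallest at which the question has any content. Our examples all pass the test by minors, and all are locally equivalent to their Smith forms.

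\section{Definitions and Notation}\label{sec:defs}

Throughout, $\FF$ has characteristic zero and all parameters commute. A matrix polynomial has \emph{grade} $\ell$ if its degree is at most $\ell$. A square matrix over a commutative ring $C$ is \emph{unimodular} if it is invertible over $C$. Two matrices $\M$ and $\M'$ are \emph{equivalent over} $C$ if $\E\M\F=\M'$ for unimodular $\E$ and $\F$. They are \emph{similar} if we can take $\F=\E^{-1}$. Over a polynomial ring, the \emph{Smith form} of a nonsingular matrix is $\diag(d_1,d_2/d_1,\ldots)$, where $d_k$ is the greatest common divisor of the minors of order $k$. The order of its diagonal entries will not matter.

We write $B$ for a polynomial ring over $\FF$ in finitely many parameters $x_1,x_2,\ldots$, and we put $R=B[u,z]$, where $u$ is one more parameter. The ideal $(u,z)$ of $R$ is denoted by $\fn$. For an $\FF$-algebra $C$, we write $\Omega_C$ for its module of differentials over $\FF$. Thus $\Omega_B$ consists of the forms $\sum\eta_j\,dx_j$ with $\eta_j\in B$. Commutators are $[g,h]=ghg^{-1}h^{-1}$.

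We use the stable Steinberg group $\St(C)$, with generators $x_{ij}(f)$ that map to the elementary matrices. The kernel of that map is the central subgroup $K_2(C)$. For a unit $\alpha$ put
\[
w_{12}(\alpha)=x_{12}(\alpha)x_{21}(-\alpha^{-1})x_{12}(\alpha),\qquad h_{12}(\alpha)=w_{12}(\alpha)w_{12}(1)^{-1}.
\]
The Steinberg symbol $\{\alpha,\alpha'\}\in K_2(C)$ satisfies
\begin{equation}\label{eq:square}
[h_{12}(\alpha),h_{12}(\alpha')]=\{\alpha,\alpha'\}\{\alpha^{-1},\alpha'^{-1}\}=\{\alpha,\alpha'\}^2 ;
\end{equation}
see~\cite[\S\S8--9]{Milnor}. We need three further published facts.

\begin{description}
\item[(K1)] If $C$ is regular and noetherian, then $K_i(C)\to K_i(C[u])$ is an isomorphism for $i=1,2$~\cite{Quillen73}. In particular, every matrix of determinant $1$ over $R$ is the image of an element of $\St(R)$.

\item[(K2)] If $C$ is a local ring with infinite residue field, then $K_2(C)$ is the abelian group generated by the symbols $\{\alpha,\alpha'\}$, subject only to multiplicativity in each argument and to $\{\alpha,1-\alpha\}=1$ whenever $\alpha$ and $1-\alpha$ are units~\cite{vdK}.

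\item[(K3)] Let $C=C_0\oplus J$ be a commutative $\QQ$-algebra, with $C_0$ a subalgebra and $J$ a nilpotent ideal. Then $K_2(C)=K_2(C_0)\oplus K_2(C,J)$, and there is an isomorphism
\[
K_2(C,J)\cong\ker(\Omega_{C/\QQ}\to\Omega_{C_0/\QQ})/dJ
\]
that takes $\{\exp f,\exp g\}$ to $f\,dg$ for $f,g\in J$. It is natural for homomorphisms that respect the splittings~\cite{Bloch,MS}.
\end{description}
Extending the last map by zero on $K_2(C_0)$ gives a natural homomorphism $\Bl\colon K_2(C)\to\Omega_{C/\QQ}/dC$.

\section{Universal Cofactors}\label{sec:cofactors}

Given a polynomial $p$, put
\[
\Pm(\lambda)=\begin{bmatrix}\lambda(\lambda-p)&0\\0&\lambda\end{bmatrix},\qquad
\A_*=\begin{bmatrix}p&0&0\\1&0&0\\0&0&0\end{bmatrix}.
\]
In statements about pencils, $\lambda$ is the eigenvalue variable and $z$ counts as a parameter. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\cH\subseteq\NN$ be recursively enumerable. There are distinct nodes $\tau_0,\ldots,\tau_\ell\in\QQ[x,y,s,t,u]$, with node polynomial $p(z)=\prod_k(z-\tau_k)$, and an algorithm that produces from each $m\in\NN$ two matrices over $\QQ[x,y,s,t,u,z]$: a $2\times2$ matrix $\M_m(z)$ of grade $\ell+1$ and determinant $p(z)$, and a $3\times3$ matrix $\A_m$. For every field $\FF$ of characteristic zero, with $R=\FF[x,y,s,t,u,z]$, the following are equivalent:
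\begin{enumerate}
\item[(a)] $m\in\cH$;
\item[(b)] $\M_m(z)$ is equivalent over $R$ to its Smith form $\diag(p(z),1)$;
\item[(c)] $\A_m$ is similar over $R$ to $\A_*$;
\item[(d)] $\lambda\I_3-\A_m$ is equivalent over $R[\lambda]$ to its Smith form $\diag(\Pm(\lambda),1)$.
\end{enumerate}
For every $m$, one can also compute two polynomials that generate the unit ideal of $\QQ[x,y,s,t,u]$, and transformations establishing (b), (c) and (d) after either polynomial is inverted.
\end{theorem}

In particular, $\lambda\I_3-\A_m$ is a linearization of $\Pm(\lambda)$ at every value of the parameters, whether or not $m\in\cH$.

\begin{corollary}\label{cor:main}
Fix a field $\FF$ of characteristic zero. No algorithm decides whether a $2\times2$ polynomial matrix in six variables with rational coefficients is equivalent to its Smith form over the polynomial ring with coefficients in $\FF$. No computable function of the matrix bounds the least total degree of cofactors, when they exist. The same statements hold for similarity of $3\times3$ matrices in six variables.
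\end{corollary}

\begin{proof}
Take $\cH$ to be nonrecursive. This gives undecidability. The existence of transformations of bounded degree amounts to a finite system of polynomial equations over $\QQ$, whose solvability over $\overline{\QQ}$ is decidable. A system that is solvable over $\FF$ is solvable over $\overline{\QQ}$. Since Theorem~\ref{thm:main} holds over both fields, a computable bound would decide $\cH$.
\end{proof}

In the rest of this section we reduce (b), (c) and (d) to an interpolation problem. Sections~\ref{sec:pde}--\ref{sec:symbols} show that this interpolation problem is undecidable.

\subsection{Interpolation with determinant one}

Let $\tau_0,\ldots,\tau_\ell\in uB[u]$ be distinct. These nodes all collide when $u=0$. Put
\[
p(z)=\prod_{k=0}^{\ell}(z-\tau_k),\qquad \delta=\prod_{j<k}(\tau_k-\tau_j),\qquad S=B[u]^{\ell+1},
\]
where $S$ is a ring under componentwise operations and contains $B[u]$ diagonally. Evaluation at the nodes is a homomorphism
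\[
\pi\colon R\to S,\qquad \pi(f)=(f(\tau_0),\ldots,f(\tau_\ell)),
\]
with kernel $pR$. The Lagrange interpolation formula shows that
\begin{equation}\label{eq:conductor}
\delta S\subseteq\pi(R).
\end{equation}
Let $\cL=\pi(\SL_2(R))$. This group consists of the lists of $2\times2$ matrices that can be interpolated by a matrix polynomial of determinant $1$, of any grade.

We need only lists with one nontrivial entry. Let
\begin{equation}\label{eq:G}
\G=(\G_0,\I_2,\ldots,\I_2),\qquad
\G_0=\begin{bmatrix}a&a'\\b&b'\end{bmatrix}\in\SL_2(B[u]),\qquad \G_0\equiv\I_2\pmod\delta .
\end{equation}
By~\eqref{eq:conductor}, the entries of $\G$ lie in $\pi(R)$. Put $p_0(z)=p(z)/(z-\tau_0)$ and $\delta_0=p_0(\tau_0)$, and note that $\delta_0$ divides $\delta$. The first column of $\G$ is interpolated by the polynomials
\[
\hat a=1+\frac{a-1}{\delta_0}\,p_0(z),\qquad \hat b=\frac{b}{\delta_0}\,p_0(z).
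\]
Define
\begin{equation}\label{eq:M}
\M(z)=\begin{bmatrix}p_0(z)&0\\0&1\end{bmatrix}\V\begin{bmatrix}z-\tau_0&0\\0&1\end{bmatrix},
\qquad
\V=\begin{bmatrix}b'&-b/\delta_0\\-a'\delta_0&a\end{bmatrix},
\end{equation}
and
\begin{equation}\label{eq:A}
\A=\begin{bmatrix}p&0&0\\ \hat a&0&0\\ \hat b&0&0\end{bmatrix}.
\end{equation}
We have $\det\V=1$, so $\det\M=p$.

\begin{proposition}\label{prop:lift}
The following are equivalent:
\begin{enumerate}
\item[(i)] $\G\in\cL$;
\item[(ii)] $(\hat a,\hat b)$ is congruent modulo $p$ to a pair that generates the unit ideal of $R$;
\item[(iii)] $\M$ is equivalent over $R$ to $\diag(p,1)$;
\item[(iv)] $\A$ is similar over $R$ to $\A_*$;
\item[(v)] $\lambda\I_3-\A$ is equivalent over $R[\lambda]$ to $\diag(\Pm(\lambda),1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (i) implies (ii). Conversely, a pair as in (ii) is the first column of some $\U\in\SL_2(R)$. Then $\pi(\U)^{-1}\G$ is unit upper triangular with entries in $\pi(R)$, so it lies in $\cL$. This gives (i).

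For (iii), consider the surjection $R^2\to R/pR$ given by $(f,g)\mapsto\hat af+\hat bg$, and let $\cK$ be its kernel. Evaluating at the nodes shows that $(f,g)\in\cK$ exactly when $f=p_0f_1$ for some $f_1\in R$ and $af_1+(b/\delta_0)g$ vanishes at $\tau_0$. The first row of $\V^{-1}$ is $(a,b/\delta_0)$. Therefore $\cK=\M R^2$.

If (ii) holds, take $\E\in\SL_2(R)$ with first row congruent to $(\hat a,\hat b)$. Then $\E\cK=pR\oplus R$. So the injective matrices $\E\M$ and $\diag(p,1)$ have the same image, and they differ by a unimodular right factor. This gives (iii).

If (iii) holds with left cofactor $\E$, then $\E\cK=pR\oplus R$. The first row of $\E$ therefore defines a surjection $R^2\to R/pR$ with kernel $\cK$. It must be congruent to $(\hat a,\hat b)$ times a unit of $R/pR$. The values of that unit at the nodes are units of $B[u]$, and so are constants. They agree when $u=0$, so the unit itself is a constant. This gives (ii).

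For (iv), note that $\A$ and $\A_*$ both have kernel $0\oplus R^2$. A unimodular $\U$ with $\U\A=\A_*\U$ must therefore have the form
\[
\U=\begin{bmatrix}\gamma&0\\ v&\U_1\end{bmatrix},
\]
with $\gamma\in\FF\setminus\{0\}$, $v\in R^2$ and $\U_1$ unimodular. For such $\U$, the equation $\U\A=\A_*\U$ says precisely that $pv+\U_1(\hat a,\hat b)^T=(\gamma,0)^T$. This is solvable exactly when (ii) holds.

Finally, elementary operations take $\lambda\I_3-\A_*$ to $\diag(\Pm(\lambda),1)$, so (iv) implies (v). If (v) holds, then the cokernels of $\lambda\I_3-\A$ and $\lambda\I_3-\A_*$ are isomorphic. These cokernels are $R^3$, with $\lambda$ acting as $\A$ and as $\A_*$ respectively. An isomorphism between them is a similarity, which gives (iv).
\end{proof}

\subsection{Local equivalence}

Locally on the parameter space there is no obstruction.

\begin{lemma}\label{lem:local}
Suppose that $\G_0$ is given as a product of elementary matrices. Then (i)--(v) hold, with explicit transformations, over $R[1/\delta]$ and over $R[1/a]$. The polynomials $\delta$ and $a$ generate the unit ideal of $B[u]$.
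\end{lemma}

\begin{proof}
The last statement holds because $a\equiv1\pmod\delta$. After $\delta$ is inverted, $\pi$ is surjective, and each elementary factor of $\G$ lifts. After $a$ is inverted, the $(1,1)$ entry $\pi(\hat a)$ of $\G$ has the inverse $\pi(1+a-\hat a)/a$ in the image of $\pi$. A matrix in $\SL_2$ with a unit entry is a product of elementary matrices, so again $\G$ lifts. The deductions of (ii)--(v) from (i) above are explicit, and they remain valid over both rings.
\end{proof}

It follows that the ideals of minors of $\M$ and of $\lambda\I_3-\A$ equal those of the diagonal matrices in (iii) and (v). These diagonal matrices are therefore the Smith forms.

\section{An Undecidable Differential Equation}\label{sec:pde}

Given finitely many polynomials $\mu_j\in B$, put
\begin{equation}\label{eq:D}
\cD=dB+\sum_jB\,d\mu_j\subseteq\Omega_B .
\end{equation}
Thus $\eta\in\cD$ means that the equation $\eta=dh+\sum g_j\,d\mu_j$ has a polynomial solution. For data with rational coefficients, this condition does not depend on $\FF$, because we can apply a $\QQ$-linear projection $\FF\to\QQ$ to the coefficients of a solution.

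Polynomial solvability of general linear partial differential equations is known to be undecidable~\cite{DL,AP}. We need the special shape~\eqref{eq:D}, and we obtain it from Conway's arithmetic encoding~\cite{Conway} of Minsky's register machines~\cite{Minsky}. We recall the encoding.

Take a register machine that halts exactly on the inputs in $\cH$, and that empties its registers before halting. Give each register and each nonhalting instruction its own prime, with $2$ for the input register and $3$ for the first instruction. Give the halting instruction the number $1$. Encode a configuration by the number of its instruction, times the register primes raised to the contents of the registers.

Let $D$ be the product of all the primes used. One step multiplies the code by a positive rational number that depends only on the residue $r$ of the code modulo $D$, and whose denominator divides $\gcd(r,D)$. Use the multiplier $1$ on residues that are not divisible by exactly one instruction prime. This defines a map $\varphi\colon\NN\to\NN$ with
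\[
\varphi(Dk+r)=D_rk+\varphi(r)\quad(0\le r<D),\qquad\varphi(1)=1,
\]
for positive integers $D_r$. The orbit of $\nu_m=3\cdot2^m$ contains $1$ exactly when $m\in\cH$.

\begin{proposition}\label{prop:pde}
Let $B=\FF[x,y,s,t]$. There are an integer $n$ and finitely many $\mu_j\in\QQ[x,y,s,t]$, depending only on $\cH$, such that
\[
\eta_m=t^ny\,(x^{\nu_m}-x)\,dx
\]
lies in $\cD$ if and only if $m\in\cH$.
\end{proposition}

\begin{proof}
We pass through four equivalent problems.

\emph{A functional equation.} Consider
\begin{equation}\label{eq:collatz}
\sum_{r=0}^{D-1}\Bigl(x^rf_r(x^D)-x^{\varphi(r)}f_r(x^{D_r})\Bigr)=x^{\nu_m}-x
\end{equation}
for unknown univariate polynomials $f_r$. The left side ranges over the span of all $x^k-x^{\varphi(k)}$. If $m\in\cH$, summing along the orbit of $\nu_m$ gives a solution. For the converse, take the linear functional that sends $x^k$ to $1$ if the orbit of $k$ contains $1$, and to $0$ otherwise. It kills the left side. It kills the right side only if $m\in\cH$.

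\emph{A linear system with restricted unknowns.} Equation~\eqref{eq:collatz} is solvable exactly when the system
\begin{gather*}
f_r-g_r+(y-x^D)v_r=0,\qquad f_r-h_r+(y-x^{D_r})w_r=0\qquad(0\le r<D),\\
\sum_r\bigl(x^rg_r-x^{\varphi(r)}h_r\bigr)=x^{\nu_m}-x
\end{gather*}
has a solution with $f_r\in\FF[y]$, $g_r,h_r\in\FF[x]$ and $v_r,w_r\in\FF[x,y]$. Every coefficient of this system has the form $q_1(x)+q_2(y)$.

\emph{A differential system.} Replace each unknown $\xi$ by two unrestricted unknowns $\xi',\xi''\in\FF[x,y]$, and add the equation $\partial_y\xi'-\partial_x\xi''=0$. The common value of these derivatives plays the role of $\xi$. Replace each term $(q_1(x)+q_2(y))\xi$ by $q_1(x)\partial_y\xi'+q_2(y)\partial_x\xi''$. If $\xi$ was restricted to $\FF[x]$, add $\partial_y\xi''=0$. If it was restricted to $\FF[y]$, add $\partial_x\xi'=0$. Polynomials have antiderivatives, so solvability is unchanged.

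Write $\mathrm{Jac}(Q,g)=Q_xg_y-Q_yg_x$. Then
\[
q_1(x)\partial_yg=\mathrm{Jac}\Bigl(\int q_1\,dx,\;g\Bigr),\qquad
q_2(y)\partial_xg=\mathrm{Jac}\Bigl(-\int q_2\,dy,\;g\Bigr).
\]
After the unknowns are renamed, the system therefore reads $\sum_j\mathrm{Jac}(Q_{ij},g_j)=b_i$ for $0\le i\le n$. Here the $Q_{ij}\in\QQ[x,y]$ do not depend on $m$, while $b_0=x^{\nu_m}-x$ and the other $b_i$ are zero. Closed polynomial forms are exact, so the system is solvable exactly when
\begin{equation}\label{eq:pfaff}
y\,b_i\,dx=dh_i+\sum_jg_j\,dQ_{ij}\qquad(0\le i\le n)
\end{equation}
is solvable with $g_j,h_i\in\FF[x,y]$.

\emph{A single equation.} Take as the list of $\mu$'s the polynomials
\[
s,\quad t,\quad xs^it^{n+1-i},\quad ys^it^{n+1-i}\quad(0\le i\le n+1),\qquad \sum_{i=0}^ns^it^{n-i}Q_{ij}\quad(\text{all }j).
\]
Their differentials generate the same $B$-module as $ds$, $dt$, $(s,t)^{n+1}dx$, $(s,t)^{n+1}dy$ and the forms $\sum_is^it^{n-i}dQ_{ij}$. Multiplying~\eqref{eq:pfaff} by $s^it^{n-i}$ and summing shows that $\eta_m\in\cD$. Conversely, write $\eta_m$ as an exact form plus a combination of these generators. Discard the $ds$ and $dt$ components, and take the coefficient of $s^it^{n-i}$. The result is~\eqref{eq:pfaff}, where $g_j$ is the value at $s=t=0$ of the multiplier of $\sum_is^it^{n-i}dQ_{ij}$.
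\end{proof}

\section{Lagrange Interpolation at Colliding Nodes}\label{sec:nodes}

We now choose nodes that encode the space $\cD$. In this section and the next, $B$ has any finite number of variables, and the $\mu_j$ are any polynomials with rational coefficients. Adding constants to the list does not change $\cD$. We may therefore take the list to be $\mu_1,\ldots,\mu_{e-1}$, with $\mu_1=1$ and $e\ge5$.

For fixed values of the $x_j$, the curve $p=0$ in the $(u,z)$ plane will be a perturbed union of concurrent lines. The use of $K_2$ and differential forms to study matrices of determinant $1$ on singular plane curves goes back to Krusemeyer~\cite{Krusemeyer}; for unions of lines see Roberts~\cite{Roberts}. Corti\~nas, Haesemeyer, Walker and Weibel~\cite{CHWW} used a perturbation of a weighted homogeneous singularity to answer a question of Bass. We use that idea too, and let the perturbation vary with the parameters.

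\subsection{The nodes}

Put $\ell=2e+2$ and $c=(0,1,\ldots,\ell)$. The componentwise powers $c^0=(1,\ldots,1),c^1,\ldots,c^\ell$ form a basis of $\QQ^{\ell+1}$. Let
\[
\beta_k=\prod_{j\ne k}\frac1{k-j},\qquad \beta(f)=\sum_{k=0}^\ell\beta_kf_k
\]
be the barycentric weights of $0,\ldots,\ell$ and the associated divided difference. Thus
\begin{equation}\label{eq:beta}
\beta(c^j)=0\quad(0\le j<\ell),\qquad\beta(c^\ell)=1 .
\end{equation}
By solving a Vandermonde system, choose $\theta\in B^{\ell+1}$, with rational coefficients, such that
\[
\beta(c^{j-1}\theta)=\mu_j\qquad(1\le j\le e-1).
\]
Our nodes are
\begin{equation}\label{eq:nodes}
\tau_k=ku+\theta_ku^{e+2}\qquad(0\le k\le\ell).
\end{equation}
The binomial theorem gives
\begin{equation}\label{eq:expand}
\pi(u^iz^j)\equiv c^ju^{i+j}+j\,c^{j-1}\theta\,u^{i+j+e+1}\pmod{u^{2e+4}},
\end{equation}
where the second term is absent if $j=0$. Define a $B$-linear map $\psi\colon B^{\ell+1}\to B$ by $\psi(c^0)=0$ and $\psi(c^j)=j\,\beta(c^{j-1}\theta)$ for $1\le j\le\ell$. Both $\beta$ and $\psi$ extend to $B$-linear maps $\Omega_B^{\ell+1}\to\Omega_B$.

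\subsection{Interpolation of differential forms}

Every $\omega\in\Omega_S$ can be written uniquely as
\[
\omega=\sum_{k\ge0}u^k\alpha_k+\sum_{k\ge1}u^{k-1}f_k\,du,\qquad\alpha_k\in\Omega_B^{\ell+1},\quad f_k\in B^{\ell+1}.
\]
For $k\ge1$ put $\varepsilon_k(\omega)=\alpha_k-df_k/k$. Each $\varepsilon_k$ vanishes on $dS$, and
\begin{equation}\label{eq:normal}
\omega=\alpha_0+\sum_{k\ge1}u^k\varepsilon_k(\omega)+d\Bigl(\sum_{k\ge1}u^kf_k/k\Bigr).
\end{equation}
Define
\[
\Lambda(\omega)=\beta\bigl(\varepsilon_{2e+1}(\omega)\bigr)-\psi\bigl(\varepsilon_e(\omega)\bigr)\in\Omega_B .
\]
For $\eta\in\Omega_B$ put
\[
\omega_\eta=(\beta_0^{-1}u^{2e+1}\eta,0,\ldots,0)\in\Omega_S ,
\]
so that $\Lambda(\omega_\eta)=\eta$. We write $\pi$ also for the induced map $\Omega_R\to\Omega_S$.

\begin{lemma}\label{lem:forms}
\leavevmode
\begin{enumerate}
\item[(a)] $\Lambda(\pi\Theta)\in\cD$ for every $\Theta\in\Omega_R$.
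\item[(b)] If $\eta\in\cD$, then for every $K$ there is a $\Theta\in\fn^4\Omega_R$ with
\[
\omega_\eta-\pi\Theta\in d(u^4S)+u^K\Omega_S .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Subtracting an exact form removes the $dz$ component of $\Theta$ and does not change $\Lambda(\pi\Theta)$. It is therefore enough to treat two kinds of forms.

First let $\Theta=u^iz^j\alpha$ with $\alpha\in\Omega_B$. By~\eqref{eq:expand}, only the cases $i+j=2e+1$ and $i+j=e$ can contribute. The first gives $\beta(c^j)\alpha$, which is zero by~\eqref{eq:beta}. The second gives $(j\beta(c^{j-1}\theta)-\psi(c^j))\alpha$, which is zero by the definition of $\psi$. So $\Lambda(\pi\Theta)=0$.

Next let $\Theta=g\,u^{i-1}z^j\,du$ with $g\in B$ and $i\ge1$, and put $k=i+j$. By~\eqref{eq:expand}, the only $\varepsilon$'s of index at most $2e+1$ that can be nonzero are among
\[
\varepsilon_k(\pi\Theta)=-\frac{c^j\,dg}{k},\qquad
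\varepsilon_{k+e+1}(\pi\Theta)=-\frac{j\,c^{j-1}\,d(g\theta)}{k+e+1}.
\]
The case $k=2e+1$ again contributes zero by~\eqref{eq:beta}, and the case $k=e$, $j=0$ contributes zero because $\psi(c^0)=0$. In the remaining case we have $k=e$ and $1\le j\le e-1$. Then $\Lambda(\pi\Theta)$ equals
\begin{equation}\label{eq:Y}
Y_j(g)=\frac je\,\mu_j\,dg-\frac{j}{2e+1}\,d(\mu_jg)\equiv-\frac je\,g\,d\mu_j\pmod{dB}.
\end{equation}
This form lies in $\cD$.

(b) Since $\mu_1=1$, we have $Y_1(g)=\bigl(\frac1e-\frac1{2e+1}\bigr)dg$, and so $Y_1(B)=dB$. Together with~\eqref{eq:Y}, this shows that $\cD=\sum_jY_j(B)$. Write $\eta=\sum_jY_j(g_j)$, and put
\[
\Theta_0=\sum_{j=1}^{e-1}\Bigl(g_j\,u^{e-j-1}z^j\,du+\frac1e\,u^{e-j}z^j\,dg_j\Bigr)\in\fn^4\Omega_R .
\]
The two contributions to $\varepsilon_e(\pi\Theta_0)$ cancel, so $\varepsilon_k(\pi\Theta_0)=0$ for all $k\le2e$. The computation in (a) gives $\Lambda(\pi\Theta_0)=\eta$. Hence $\omega=\omega_\eta-\pi\Theta_0$ satisfies $\varepsilon_k(\omega)=0$ for $k\le2e$, and $\beta(\varepsilon_{2e+1}(\omega))=0$.

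By~\eqref{eq:beta}, $\varepsilon_{2e+1}(\omega)$ is then a sum of terms $c^j\alpha$ with $\alpha\in\Omega_B$ and $j\le2e+1$. For $k\ge2e+2=\ell$, every element of $\Omega_B^{\ell+1}$ is a sum of such terms with $j\le k$. Subtracting $\pi(u^{k-j}z^j\alpha)$ from $\omega$ removes $c^j\alpha$ from $\varepsilon_k$, and leaves the $\varepsilon$'s of smaller index unchanged. We can therefore clear $\varepsilon_k$ successively for all $k<K$, using forms in $\fn^4\Omega_R$. The remaining form lies in $u^4\Omega_S$, and~\eqref{eq:normal} completes the proof.
\end{proof}

\section{Equivalence via Symbols}\label{sec:symbols}

We keep the nodes~\eqref{eq:nodes} and turn the form $\omega_\eta$ into a matrix. Up to a nonzero rational factor, $\delta^7$ equals $u^N\Delta$, where $N=7\ell(\ell+1)/2$ and $\Delta\in1+uB[u]$. The polynomial $\chi=1-(1-\Delta)^N$ is congruent to $1$ modulo $u^N$ and to $0$ modulo $\Delta$. For $f\in uS$ define the truncated exponential
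\[
\ex f=1+\chi\sum_{k=1}^{N-1}\frac{f^k}{k!}.
\]
It agrees with $\exp f$ modulo $u^N$ and with $1$ modulo $\Delta$. Hence $\ex f$ and $\ex(-f)$ are inverse to each other modulo $\delta^7$. Put
\begin{gather*}
\X_+(f)=\begin{bmatrix}1&f\\0&1\end{bmatrix},\qquad
\X_-(f)=\begin{bmatrix}1&0\\f&1\end{bmatrix},\\
\W_f=\X_+(\ex f)\,\X_-(-\ex(-f))\,\X_+(\ex f),\qquad \Hm_f=\W_f\W_0^{-1}.
\end{gather*}
Then $\Hm_f\equiv\diag(\ex f,\ex(-f))\pmod{\delta^7}$.

Let $\eta=\sum\eta_j\,dx_j$ have rational coefficients. Put $f_j=(\beta_0^{-1}u^{2e}\eta_j,0,\ldots,0)\in S$, so that
\begin{equation}\label{eq:omega}
\omega_\eta=\sum_juf_j\,dx_j=\sum_j\bigl(f_j\,d(ux_j)-x_jf_j\,du\bigr).
\end{equation}
We replace each term $f\,dg$ of the last sum by a commutator $[\Hm_f,\Hm_g]$, and define
\begin{equation}\label{eq:Geta}
\G_\eta=\prod_j\,[\Hm_{f_j},\Hm_{ux_j}]\,[\Hm_{-x_jf_j},\Hm_u]\in\SL_2(S).
\end{equation}
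This is an explicit product of elementary matrices. It is congruent to $\I_2$ modulo $\delta^7$, because diagonal matrices commute. It equals $\I_2$ in every component but the zeroth, because $\Hm_0=\I_2$. So it has the form~\eqref{eq:G}.

\begin{theorem}\label{thm:criterion}
Let the $\mu_j$ and $\eta$ have rational coefficients, and let $\FF$ have characteristic zero. Then $\G_\eta\in\cL$ if and only if $\eta\in\cD$.
\end{theorem}

For a small example, take $B=\FF[x,y]$ and the list $\mu=(1,0,0,0)$. Then there are thirteen nodes and $\cD=dB$. The matrix~\eqref{eq:M} has universal cofactors when $\eta=x\,dx$, and has none when $\eta=y\,dx$.

We prove the two implications in turn.

\subsection{From an interpolant to a solution}

\begin{proof}[Proof that $\G_\eta\in\cL$ implies $\eta\in\cD$]
Read~\eqref{eq:Geta} as a word $g\in\St(S)$, with $x_{12}$ and $x_{21}$ in place of $\X_+$ and $\X_-$. Modulo $u^N$, the word for $\Hm_f$ becomes $h_{12}(\exp f)$. So the image $\bar g$ of $g$ lies in $K_2(S/u^NS)$. Use the splitting $S/u^NS=B^{\ell+1}\oplus uS/u^NS$. By~\eqref{eq:square}, (K3) and~\eqref{eq:omega},
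\[
\Bl(\bar g)=2\omega_\eta .
\]

Suppose that $\G_\eta=\pi(\U)$ with $\U\in\SL_2(R)$. By (K1), $\U$ is the image of some $g'\in\St(R)$. Then $g=\pi(g')\kappa$ for some $\kappa\in K_2(S)$. By (K1) again, $\kappa$ comes from $K_2(B^{\ell+1})$, so $\Bl$ vanishes on its image.

Put $\fa=\pi^{-1}(u^NS)$. We have $\fn^N\subseteq\fa\subseteq\fn$. Hence $R/\fa=B\oplus\fn/\fa$ is split as in (K3), and $\pi\colon R/\fa\to S/u^NS$ respects the splittings. Since $\G_\eta\equiv\I_2\pmod{u^N}$, we have $\U\equiv\I_2\pmod\fa$. So the image $\bar g'$ of $g'$ lies in $K_2(R/\fa)$. Naturality gives $\Bl(\bar g)=\pi\Bl(\bar g')$.

Now pass to differentials over $\FF$, and lift $\Bl(\bar g')$ to a form $\Theta\in\Omega_R$. We obtain
\[
2\omega_\eta-\pi\Theta\in dS+u^N\Omega_S+u^{N-1}S\,du .
\]
The map $\Lambda$ vanishes on the right side, because $N>2e+1$. Therefore $2\eta=\Lambda(\pi\Theta)$, which lies in $\cD$ by Lemma~\ref{lem:forms}(a).
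\end{proof}

\subsection{From a solution to an interpolant}

For this implication we may assume that $\FF=\QQ$, since membership in $\cD$ does not depend on $\FF$. Reversing the argument above would give only an interpolant of some larger size. To stay with $2\times2$ matrices, we build a substitute for the Steinberg group as a subquotient of $\SL_2(S)$. The generators are chosen in the manner of van der Kallen~\cite{vdK2}, and the rescaling in the next lemma is modelled on Quillen's patching argument~\cite{Quillen76}.

For $f\in S$ and $v=(v_1,v_2)^T\in S^2$ put
\[
\T(f,v)=\I_2+f\begin{bmatrix}v_1\\v_2\end{bmatrix}\begin{bmatrix}-v_2&v_1\end{bmatrix}\in\SL_2(S).
\]
We have $\T(f,v)^{-1}=\T(-f,v)$ and $\T(f,gv)=\T(fg^2,v)$ for $g\in S$. The matrices $\X_+(f)$ and $\X_-(-f)$ are the cases where $v$ is a standard basis vector. Moreover,
\begin{equation}\label{eq:conj}
\U\,\T(f,v)\,\U^{-1}=\T(f,\U v)\qquad(\U\in\SL_2(S)).
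\end{equation}
Let $\cN$ be the group generated by all $\T(f',v')\T(f,v)^{-1}$ with $(f',v')\equiv(f,v)\pmod{\delta^7}$. By~\eqref{eq:conj}, it is normal in $\SL_2(S)$.

\begin{lemma}\label{lem:N}
$\cN\subseteq\cL$.
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be triples of indeterminates, and put $\mat{\Phi}(X,Y)=\T(X+Y)\T(X)^{-1}$. The entries of $\mat{\Phi}$ have total degree at most $6$, and $\mat{\Phi}(X,0)=\I_2$. So, for another indeterminate $Z$, the matrix
\[
\mat{\Psi}(X,Y,Z)=\mat{\Phi}(X/Z,\;Z^6Y)
\]
has polynomial entries and determinant $1$.

A generator of $\cN$ has the form $\mat{\Phi}(X_0,\delta^7Y_0)$ with $X_0,Y_0\in S^3$. This equals $\mat{\Psi}(\delta X_0,\delta Y_0,\delta)$. By~\eqref{eq:conductor}, all seven arguments have preimages in $R$. Substituting these preimages in $\mat{\Psi}$ gives a preimage of the generator in $\SL_2(R)$.
\end{proof}

Put $\bar S=S/\delta^7S$. Let $\cG$ be the subgroup of $\SL_2(S)/\cN$ generated by the classes of the $\T(f,v)$. Each such class depends only on the images of $f$ and $v$ over $\bar S$. Reduction gives a homomorphism $\cG\to\SL_2(\bar S)$, and by~\eqref{eq:conj} its kernel $\cZ$ is central in $\cG$.

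For $f\in\bar S$, write $x_\pm(f)\in\cG$ for the class of $\X_\pm(f)$. For a unit $\alpha$ of $\bar S$, put
\[
w(\alpha)=x_+(\alpha)x_-(-\alpha^{-1})x_+(\alpha),\qquad h(\alpha)=w(\alpha)w(-1),
\]
and note that $w(-\alpha)=w(\alpha)^{-1}$. Define $\langle\alpha,\alpha'\rangle=[h(\alpha),h(\alpha')]$.

\begin{lemma}\label{lem:steinberg}
The pairing $\langle\alpha,\alpha'\rangle$ takes values in $\cZ$, is multiplicative in each argument, and equals $1$ when $\alpha+\alpha'=1$.
\end{lemma}

\begin{proof}
The element $h(\alpha)$ lifts $\diag(\alpha,\alpha^{-1})$. In a central extension, the commutator of lifts of commuting elements is central and does not depend on the lifts. On an abelian subgroup of the quotient it is multiplicative in each argument. This proves the first two statements.

The third follows from Steinberg's computation (compare~\cite[\S9]{Milnor}), which we repeat in $\cG$. By~\eqref{eq:conj}, conjugation by $w(\alpha)$ sends $x_+(f)$ to $x_-(-\alpha^{-2}f)$, and sends $x_-(f)$ to $x_+(-\alpha^2f)$. Conjugating $w(-1)$ by itself shows that $w(-1)=x_-(1)x_+(-1)x_-(1)$. If $\alpha+\alpha'=1$, it follows that
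\begin{align*}
w(\alpha)w(-1)w(\alpha')
&=x_+(-\alpha^2)\,w(\alpha)\,x_+(-1)\,w(\alpha')\,x_+(-\alpha'^2)\\
&=x_+(\alpha-\alpha^2)\,x_-(-\alpha^{-1}-\alpha'^{-1})\,x_+(\alpha'-\alpha'^2)\\
&=w(\alpha\alpha').
\end{align*}
Hence $h(\alpha)h(\alpha')=h(\alpha\alpha')$. By symmetry this also equals $h(\alpha')h(\alpha)$.
\end{proof}

\begin{lemma}\label{lem:sigma}
There is a homomorphism $\sigma$ from the additive group $u^3\Omega_S$ to $\cZ$ such that
\begin{equation}\label{eq:sigma}
\sigma(u^3f\,dg)=\langle\ex(u^2f),\ex(ug)\rangle\,\langle\ex(-u^2fg),\ex u\rangle\qquad(f,g\in S).
\end{equation}
It is trivial on $d(u^4S)$ and on $u^{N+1}\Omega_S$, and it maps $\pi(\fn^4\Omega_R)$ into $\cL/\cN$.
\end{lemma}

\begin{proof}
Let $C=\QQ\oplus J$ with $J=uS/u^NS$. This is a local ring with residue field $\QQ$ and nilpotent maximal ideal. The rule $q+f\mapsto q+\chi f$ is a ring homomorphism $C\to\bar S$, and it takes $\exp f$ to $\ex f$. By Lemma~\ref{lem:steinberg} and (K2), the pairing defines a homomorphism $K_2(C)\to\cZ$. By (K3) we obtain a homomorphism
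\[
\sigma_0\colon\Omega_C/dC\to\cZ,\qquad\sigma_0(f\,dg)=\langle\ex f,\ex g\rangle\quad(f,g\in uS).
\]

For $f,g\in S$ put $\rho(f,g)=u^2f\,d(ug)-u^2fg\,du\in\Omega_C$. This expression is $\QQ$-bilinear. Differentiate the identity $(ug)(uh)=u\cdot(ugh)$ in $C$, and multiply by $uf$. This gives
\[
u^2fg\,d(uh)+u^2fh\,d(ug)=u^2f\,d(ugh)+u^2fgh\,du ,
\]
which says that $\rho(f,gh)=\rho(fg,h)+\rho(fh,g)$. These are the defining relations of $\Omega_S$ as a quotient of $S\otimes_\QQ S$. Multiplication by $u^3$ is injective on the free module $\Omega_S$. So there is an additive map $\iota\colon u^3\Omega_S\to\Omega_C$ with $\iota(u^3f\,dg)=\rho(f,g)$. The composite $\sigma=\sigma_0\iota$ satisfies~\eqref{eq:sigma}.

If $g\in uS$, the product rule in $C$ gives $\rho(f,g)=u^3f\,dg$. Hence
\begin{equation}\label{eq:iota}
\iota(f\,dg)=f\,dg,\qquad\sigma(f\,dg)=\langle\ex f,\ex g\rangle\qquad(f\in u^3S,\ g\in uS).
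\end{equation}
The identity $d(u^4f)=u^3\,d(uf)+3u^3f\,du$ holds both in $\Omega_S$ and in $\Omega_C$. So $\iota$ maps $d(u^4S)$ into $dC$, and $\sigma$ is trivial on $d(u^4S)$. If $u^3f\in u^{N+1}S$, then $u^2f$ and $u^2fg$ are zero in $C$. So $\sigma$ is trivial on $u^{N+1}\Omega_S$.

Finally, $\fn^4\Omega_R$ is contained in the additive span of the forms $f\,dg$ with $f\in\fn^3$ and $g\in\fn$, because $fg\,dh=f\,d(gh)-fh\,dg$. For such a form,~\eqref{eq:iota} shows that $\sigma(\pi(f\,dg))$ is the class of $[\Hm_{\pi(f)},\Hm_{\pi(g)}]$. Since $\chi\in B[u]$, the elements $\ex(\pm\pi(f))$ and $\ex(\pm\pi(g))$ lie in $\pi(R)$. The commutator is thus a product of elementary matrices over $\pi(R)$, and so it lies in $\cL$.
\end{proof}

\begin{proof}[Proof that $\eta\in\cD$ implies $\G_\eta\in\cL$]
By~\eqref{eq:omega}, \eqref{eq:Geta} and~\eqref{eq:sigma}, the class of $\G_\eta$ modulo $\cN$ is $\sigma(\omega_\eta)$. Take $\Theta$ from Lemma~\ref{lem:forms}(b), with $K=N+1$. Lemma~\ref{lem:sigma} gives $\sigma(\omega_\eta)=\sigma(\pi\Theta)\in\cL/\cN$. Since $\cN\subseteq\cL$ by Lemma~\ref{lem:N}, we conclude that $\G_\eta\in\cL$. This completes the proof of Theorem~\ref{thm:criterion}.
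\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $B=\FF[x,y,s,t]$, with the $\mu_j$ and $\eta_m$ of Proposition~\ref{prop:pde}. The nodes~\eqref{eq:nodes} depend only on the $\mu_j$, so $p$ does not depend on $m$. Given $m$, compute $\G_{\eta_m}$ from~\eqref{eq:Geta}. Then compute $\M_m$ and $\A_m$ from~\eqref{eq:M} and~\eqref{eq:A}. All these matrices have rational coefficients and do not depend on $\FF$.

By Proposition~\ref{prop:pde} and Theorem~\ref{thm:criterion}, we have $m\in\cH$ exactly when $\G_{\eta_m}\in\cL$. By Proposition~\ref{prop:lift}, this is equivalent to each of (b), (c) and (d). Lemma~\ref{lem:local} gives the final statement and identifies the Smith forms.
\end{proof}

\section{Concluding Remarks}

We have shown that, in characteristic zero and with five or more parameters, no algorithm can always decide whether the denominators in a pair of cofactors are avoidable. A search will find universal cofactors with rational coefficients when they exist, but there is no computable point at which it may stop. Particular families, such as those in~\cite{CRS}, can still be settled by arguments that use their structure.

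The two versions of the result behave differently when identity blocks are added. The cokernel of $\M_m$ is always $R/pR$, which is also the cokernel of its Smith form. In fact $\diag(\M_m,1)$ is always equivalent to $\diag(p,1,1)$. To see this, use the Quillen--Suslin theorem~\cite{Quillen76} to complete the unimodular row $(\hat a,\hat b,p)$ to an invertible matrix, and note that this matrix maps $\cK\oplus R$ onto $pR\oplus R^2$. For the pencils $\lambda\I_3-\A_m$, on the other hand, identity blocks never help, because the proof that (v) implies (iv) uses only cokernels.

Several cases are not settled here. Our argument says nothing about one to four parameters, or about similarity of $2\times2$ matrices. It uses antiderivatives and exponentials throughout, so it does not apply in positive characteristic. It also leaves open whether~\eqref{eq:goal} is decidable for monic pencils, since the Smith form of our pencils has two nontrivial entries.

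\begin{thebibliography}{99}

\bibitem{AP} S.~A. Abramov and M.~Petkov\v{s}ek. On polynomial solutions of linear partial differential and ($q$-)difference equations. In \emph{Computer Algebra in Scientific Computing}, LNCS 7442, Springer, 2012.

\bibitem{ACL} A.~Amiraslani, R.~M. Corless, and P.~Lancaster. Linearization of matrix polynomials expressed in polynomial bases. \emph{IMA J. Numer. Anal.}, 29:141--157, 2009.

\bibitem{Bloch} S.~Bloch. $K_2$ of Artinian $\QQ$-algebras, with application to algebraic cycles. \emph{Comm. Algebra}, 3:405--428, 1975.

\bibitem{CGL} Z.~Chen, J.~Guan, and D.~Li. Smith form equivalence of multivariate polynomial matrices with triangular determinant factors. arXiv:2604.20929, 2026.

\bibitem{Conway} J.~H. Conway. Unpredictable iterations. In \emph{Proceedings of the 1972 Number Theory Conference}, pages 49--52. University of Colorado, Boulder, 1972.

\bibitem{CRS} R.~M. Corless, L.~Rafiee Sevyeri, and B.~D. Saunders. Equivalences for linearizations of matrix polynomials. arXiv preprint, February 2021.

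\bibitem{CHWW} G.~Corti\~nas, C.~Haesemeyer, M.~E. Walker, and C.~Weibel. A negative answer to a question of Bass. \emph{Proc. Amer. Math. Soc.}, 139:1187--1200, 2011.

\bibitem{DL} J.~Denef and L.~Lipshitz. Power series solutions of algebraic differential equations. \emph{Math. Ann.}, 267:213--238, 1984.

\bibitem{FS} M.~G. Frost and C.~Storey. Equivalence of a matrix over $\mathbb{R}[s,z]$ with its Smith form. \emph{Internat. J. Control}, 28:665--671, 1978. Counterexample, \emph{ibid.}, 34:1225--1226, 1981.

\bibitem{vdK} W.~van der Kallen. The $K_2$ of rings with many units. \emph{Ann. Sci. \'Ecole Norm. Sup. (4)}, 10:473--515, 1977.

\bibitem{vdK2} W.~van der Kallen. Another presentation for Steinberg groups. \emph{Indag. Math.}, 39:304--312, 1977.

\bibitem{Krusemeyer} M.~I. Krusemeyer. Fundamental groups, algebraic $K$-theory, and a problem of Abhyankar. \emph{Invent. Math.}, 19:15--47, 1973.

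\bibitem{LBX} Z.~Lin, M.~S. Boudellioua, and L.~Xu. On the equivalence and factorization of multivariate polynomial matrices. In \emph{Proc. IEEE International Symposium on Circuits and Systems}, 2006.

\bibitem{LRWX} D.~Lu, Y.~Ruan, D.~Wang, and F.~Xiao. Matrix equivalence to Smith normal form: new theoretical results for multivariate polynomial matrices. arXiv:2605.09286, 2026.

\bibitem{LWXZ} D.~Lu, D.~Wang, F.~Xiao, and X.~Zheng. Smith normal forms of bivariate polynomial matrices. arXiv:2507.20889, 2025.

\bibitem{MS} H.~Maazen and J.~Stienstra. A presentation for $K_2$ of split radical pairs. \emph{J. Pure Appl. Algebra}, 10:271--294, 1978.

\bibitem{Milnor} J.~Milnor. \emph{Introduction to Algebraic $K$-Theory}. Annals of Mathematics Studies 72, Princeton University Press, 1971.

\bibitem{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

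\bibitem{Quillen73} D.~Quillen. Higher algebraic $K$-theory I. In Lecture Notes in Mathematics 341, pages 85--147. Springer, 1973.

\bibitem{Quillen76} D.~Quillen. Projective modules over polynomial rings. \emph{Invent. Math.}, 36:167--171, 1976.

\bibitem{Roberts} L.~G. Roberts. $SK_1$ of $n$ lines in the plane. \emph{Trans. Amer. Math. Soc.}, 222:353--365, 1976.

\bibitem{Fiber} \emph{Smith equivalence of bivariate polynomial matrices via fiber products}. arXiv:2612.07391, 2026.

\bibitem{Structured} \emph{Structured determinants and Smith equivalence of multivariate polynomial matrices}. arXiv:2612.38900, 2026.

\end{thebibliography}

\end{document}
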